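# The Cube-Root Law of Prefix Caching with Costs, With or Without Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM servers store key-value blocks in a prefix tree. A block can stay cached only while its ancestors do, and blocks differ in what they cost to restore. Either feature alone is well understood: the randomized competitive ratio is $\Theta(\log k)$ for a cache of $k$ blocks, and exact next-request predictions make it constant when there are constantly many distinct costs.

We show that the two features together behave differently. With arbitrary costs, the randomized competitive ratio of prefix caching is $\tilde\Theta(k^{1/3})$, and exact next-request predictions do not change this. We give an $O(k^{1/3}\log^{2/3}k)$-competitive algorithm, PACE, that uses no predictions. We also prove an $\Omega(k^{1/3})$ lower bound that holds with exact predictions and only two cost values. More generally, for requests of length at most $L$ and an offline cache of size $h\le k$, the optimal consistency and the optimal robustness both equal $\min\{L,\,k^{1/3},\,k/(k-h+1)\}$ up to polylogarithmic factors in $k$.

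## 1 Introduction

Inference frameworks such as SGLang [2] reuse computation by caching prompt prefixes in a tree and evicting only leaves. Chen et al. [1] brought learning-augmented caching [3] to this setting. Their algorithm LARU uses predicted next-request times and is $1$-consistent and $O(k)$-robust. One reason they give for building on LRU is that randomized marking fits poorly with leaf-only eviction.

Their analysis counts every miss equally. In a real server, the cost of a miss depends on the position of the block [12] and on whether it must be recomputed or only transferred [13]. We therefore ask which guarantees survive leaf-only eviction once blocks have costs.

**Existing guarantees for flat caches.** Without the tree constraint, costs do little harm. The randomized ratio is $\Theta(\log k)$ for unit costs [4], for arbitrary costs [5], and for arbitrary costs and sizes [6]. With $r$ distinct costs, exact next-request predictions give ratio $r$ deterministically and $O(\log r)$ with randomization [7].

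**Existing guarantees for prefix caches and the remaining gap.** With unit costs, the tree constraint does little harm either. Randomized algorithms achieve $O(\log k)$ [9, 10], and furthest-in-future eviction remains optimal [11]. For arbitrary costs on a tree, the best bounds we know of are the $\Omega(\log k)$ inherited from paging and the deterministic $O(k)$ given by primal-dual methods [14, 17].

### 1.1 Our contributions

We close this gap up to a factor $O(\log^{2/3}k)$. Neither of the known bounds is tight.

- **A sublinear ratio for all costs.** PACE is $O(k^{1/3}\log^{2/3}k)$-competitive on every forest with arbitrary positive costs (Theorem 1).
- **A matching barrier for predictions.** Every randomized algorithm has ratio $\Omega(k^{1/3})$ even with exact next-request times (Theorem 3). The instance consists of disjoint paths whose costs take two values and are nondecreasing in depth. On a flat cache with two cost values, the same predictions give ratio $2$ [7].
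- **The dependence on request length and spare memory.** For requests of length at most $L$ and an offline cache of size $h$, with or without predictions, the optimal ratio lies between
$$\Omega\Big(\min\Big\{L,\ k^{1/3},\ \tfrac{k}{k-h+1}\Big\}\Big)\quad\text{and}\quad O\Big(\min\Big\{L\log^2k,\ k^{1/3}\log^{2/3}k,\ \tfrac{k}{k-h+1}\Big\}\Big).$$
This combines Lemma 2 with Theorems 1–3.

These results are information-theoretic. We do not claim that PACE runs in polynomial time. The two costs in the lower bound are exponentially far apart, so it does not apply to costs that grow linearly with depth.

## 2 Preliminaries

Items are the nodes of a rooted forest. Each item $v$ has size one and cost $w(v)>0$, and $w(A)$ is the total cost of a set $A$. An item counts as its own ancestor and descendant. An item is *lowest* in a set if it belongs to the set and none of its proper descendants does. If $x$ is a descendant of $v$, the *segment* $[x,v]$ is the path between them, including both ends, and $w[x,v]$ is its cost.

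Request $t\in\{1,\dots,T\}$ is a nonempty path $P_t$ that starts at a root and has at most $L$ items. A *schedule of size $k$* is a sequence of ancestor-closed sets $C_0=\emptyset,C_1,\dots,C_T$ with $P_t\subseteq C_t$ and $|C_t|\le k$. Its cost is $\sum_t w(C_t\setminus C_{t-1})$. The total cost of the items it evicts is at most this amount.

Throughout, $L\le h\le k$ and $k\ge2$. Let $\mathrm{OPT}_h$ be the least cost of a schedule of size $h$, and let $\mathrm{OPT}=\mathrm{OPT}_k\le \mathrm{OPT}_h$. An online algorithm of size $k$ is *$r$-competitive against $\mathrm{OPT}_h$* if its expected cost on every fixed request sequence is at most $r\cdot\mathrm{OPT}_h+b$, where $b$ does not depend on the sequence. Our upper bounds have $b=0$.

A learning-augmented algorithm also receives, for each $v\in P_t$, a prediction of the next time $v$ will be requested. Its *consistency* is its ratio when all predictions are exact. Its *robustness* is its ratio under arbitrary predictions.

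A schedule is *lazy* if $C_t\subseteq C_{t-1}\cup P_t$ for all $t$. A *copy* is a pair $(v,j)$ with $v\in P_j$. It has cost $w(v)$ and is *current* from time $j$ until just before the next request containing $v$. At each time we identify an item with its current copy.

**Lemma 1.** *Let $C$ be a schedule. Its lazy version, defined by $C'_0=\emptyset$ and $C'_t=(C'_{t-1}\cap C_t)\cup P_t$, is a lazy schedule with $C'_t\subseteq C_t$ and no greater cost. If $C_t\subseteq U_t$ for all $t$, where $U$ is a lazy schedule, then $C'$ costs at most the cost of $U$ plus the total cost of the copies that lie in $U_t\setminus C_t$ for some $t$.*

*Proof.* Unions and intersections preserve ancestor-closure. The schedule $C'$ loads $v$ only when $v$ is requested, and only if this is its first request or $v$ has been absent from $C$ at some time since its previous request. In either case $C$ has loaded $v$ in the same period. If $U$ does not load $v$ at this request, then by laziness $U$ has held $v$ since the previous one. The previous copy then lay in some $U_t\setminus C_t$. ∎

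## 3 The PACE algorithm

**Design of PACE.** PACE (Perturbed Aging with Covering sEgments) has integer parameters $1\le s\le k$ and $c\ge 1$. It simulates a deterministic cache with $k+s$ slots, at ratio $O(k/s)$, and must then drop up to $s$ of that cache's items.

If the items missing from the optimal cache occupy more than $c$ branches, random aging finds enough items to drop at ratio $\tilde O(s/c)$. Otherwise $c$ segments cover the missing items, and we track these segments at ratio $\tilde O(c)$. Balancing $k/s$, $s/c$ and $c$ gives the cube root. The two cases can alternate at arbitrarily many cost scales, and we handle all scales at once by using a perturbed offline value as the aging clock.

In this section $O_0,\dots,O_T$ is an optimal lazy schedule of size $k$, unless stated otherwise.

### 3.1 A larger deterministic cache

The first lemma adapts Young's Landlord algorithm [17] to forests.

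**Lemma 2.** *For every $k'\ge h$ there is a deterministic online lazy schedule $U$ of size $k'$ with cost at most $\big(1+\frac{k'}{k'-h+1}\big)\mathrm{OPT}_h$.*

*Proof.* On request $t$, add $P_t$ to $U$ and reset the credit of each $v\in P_t$ to $w(v)$. While $|U|>k'$, every item of $U\setminus P_t$ picks a descendant that is lowest in $U$ and drains its credit at unit rate. That descendant also lies outside $P_t$. When a picked item has no credit left, remove it and pick again.

Let $O$ be optimal of size $h$. The total drain rate is at most $|U|-1$. At least $|U|-h$ items of $U$ lie outside $O_t$, and they drain only items outside $O_t$. Since $|U|\ge k'+1$, the total drain is at most $k'/(k'-h+1)$ times the drain outside $O_t$.

A copy drained while outside $O_t$ has been evicted by $O$, and it holds at most its cost in credit. Hence the drain outside $O_t$, summed over all steps, is at most $\mathrm{OPT}_h$. The total drain pays for all removals, and therefore for all reloads. First loads cost at most $\mathrm{OPT}_h$. ∎

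### 3.2 Clocks and random aging

A *clock* is a sequence $0=\tau_0\le\tau_1\le\cdots$. Let $\ell_t(v)$ be the last time up to $t$ at which $v$ was requested. For $\gamma>0$, the *$\gamma$-deadline* of an item $v$ requested by time $t$ is
$$D_t(v)=\max_x\ \{\tau_{\ell_t(x)}+\gamma\,w[x,v]\},$$
where $x$ ranges over the descendants of $v$ requested by time $t$. Equivalently,
$$D_t(v)=\gamma w(v)+\max\Big(\{\tau_{\ell_t(v)}\}\cup\{D_t(u):u\text{ a child of }v\text{ requested by time }t\}\Big).\tag{1}$$

A request that contains a descendant of $v$ also contains $v$, so each copy $e=(v,j)$ has a fixed deadline $D_e$. Its *window* is $[D_e-\gamma w(v),D_e)$. By (1), the window starts no earlier than $\tau_j$, and no earlier than the deadline of any current copy of a proper descendant.

An item is *$\gamma$-due* at time $t$ if $D_t(v)\le\tau_t$. Items of $P_t$ are never due. Being due depends only on clock differences, which gives the following property.

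> **Domination.** If $\tau_t-\tau_j\ge\theta_t-\theta_j$ for all $j\le t$, then every item that is $\gamma$-due at time $t$ under the clock $\theta$ is also $\gamma$-due under $\tau$.

Deadlines of items outside $P_t$ do not depend on $\tau_t$. For $y\ge\tau_{t-1}$, let $M_t(y)$ be the set of previously requested items outside $O_t$ whose deadline exceeds $y$. Let $q_t(y)$ be the number of lowest items of $M_t(y)$.

**Lemma 3.** *For every clock, $\sum_t\int_{\tau_{t-1}}^{\tau_t}q_t(y)\,dy\le\gamma\,\mathrm{OPT}$.*

*Proof.* Let $v$ be lowest in $M_t(y)$. Its requested children lie outside $O_t$, so their deadlines are at most $y$. Also $\tau_{\ell_t(v)}\le\tau_{t-1}\le y$. By (1), $y$ lies in the window of the current copy of $v$. This copy was evicted by $O$, and its window has length $\gamma w(v)$. The ranges of integration have disjoint interiors, so the copy contributes at most $\gamma w(v)$ in total. ∎

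Let $n=(2k)^3$ and $\Lambda=\ln(n+1)$. For $a>0$, let $\mathrm{Noise}(a)$ be the distribution on $(0,a)$ with tail function and density
$$G(z)=\Big(1+\frac1n\Big)e^{-\Lambda z/a}-\frac1n,\qquad f(z)=\frac{\Lambda}{a}\Big(G(z)+\frac1n\Big).\tag{2}$$

**Lemma 4.** *Fix a clock $\tau$ and a lazy schedule $U$ of size at most $2k$, both revealed online. Using fresh randomness, one can choose online sets $H_t\subseteq U_t\setminus P_t$ such that:*

1. *almost surely, $U_t\setminus H_t$ is ancestor-closed, and either $|H_t|=s$ or $H_t$ contains every $\gamma$-due item of $U_t$;*
2. *the copies that lie in some $H_t$ have expected total cost at most $\Lambda(s+1)\tau_T/\gamma$.*

*Proof.* Give each copy $e=(v,j)$ the *key* $d_e=D_e-\eta_e$, where the $\eta_e\sim\mathrm{Noise}(\gamma w(v))$ are independent. Keys lie strictly inside their windows and are almost surely distinct. Define
$$\lambda_t=\min\{\tau_t,\ \text{the }(s+1)\text{-st smallest key in }U_t\},$$
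where a nonexistent key counts as $\infty$. Let $H_t$ consist of the items of $U_t$ with key below $\lambda_t$.

Keys increase from child to parent, and keys on $P_t$ exceed $\tau_t$. If $\lambda_t<\tau_t$, then $|H_t|=s$. If $\lambda_t=\tau_t$, then $H_t$ contains every due item. This proves part 1.

The sequence $\lambda_t$ is nondecreasing, because step $t$ only deletes keys and adds keys larger than $\tau_t$. A copy $e=(v,j)$ lies in $U$ during an interval of times $[j,t(e)]$. It therefore lies in some $H_t$ exactly when $d_e<\lambda_{t(e)}$. We claim that
$$\sum_e(\lambda_{t(e)}-d_e)^+\le s\,\tau_T.\tag{3}$$
Fix $y\in[0,\lambda_T)$ and let $t$ be the first time with $\lambda_t>y$. If $d_e\le y<\lambda_{t(e)}$, then $\lambda_j\le\tau_j<y$. So $j<t\le t(e)$ and $e\in H_t$. At most $s$ copies have this property, and integrating over $y$ gives (3).

Now fix a copy $e=(v,j)$ and condition on all other keys. Let $\nu$ be the minimum of $\tau_{t(e)}$ and the $s$-th smallest of the other keys in $U_{t(e)}$. Then $d_e<\lambda_{t(e)}$ holds exactly when $d_e<\nu$, and in that case $\lambda_{t(e)}=\nu$.

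Put $a=\gamma w(v)$, and let $z$ be the point of $[0,a]$ closest to $D_e-\nu$. By (2),
$$\frac a\Lambda\Pr[d_e<\nu]=\int_z^aG+\frac{a-z}{n}\le\mathbb E(\lambda_{t(e)}-d_e)^++\frac{\tau_{t(e)}-\tau_j}{n}.$$
The inequality uses $\int_z^aG=\mathbb E(\eta_e-z)^+\le\mathbb E(\nu-d_e)^+$ and $a-z\le(\nu-(D_e-a))^+\le\tau_{t(e)}-\tau_j$.

At most $2k$ copies lie in $U$ at once, so $\sum_e(\tau_{t(e)}-\tau_j)\le n\tau_T$. Summing over $e$ and applying (3) proves part 2. ∎

### 3.3 Plans

Let $U$ be the schedule of Lemma 2 with $k'=k+s$. A segment is *available* at time $t$ if it is contained in $U_{\ell_t(u)}$ for some $u\in U_t$. At most $(2k)^3=n$ segments are available at any time.

A *plan* for the first $t$ requests consists of a clock $\theta_0,\dots,\theta_t$ and, for each $1\le j\le t$,

- a set $S_j$ of at most $c$ segments available at time $j$, and
- an ancestor-closed set $K_j$ with $P_j\subseteq K_j\subseteq U_j$ and $|K_j|\le k$.

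We require that at time $j$, under $\theta$, every item of $U_j\setminus K_j$ is either $c$-due, or is $1$-due and lies on a segment of $S_j$. With $S_0=\emptyset$, the *value* of the plan is
$$F_t=\theta_t+\sum_{j\le t}\ \sum_{\sigma\in S_j\setminus S_{j-1}}w(\sigma).$$
Every prefix of a plan is a plan.

**Lemma 5.** *There is a plan for the whole input with $F_T\le6\,\mathrm{OPT}$.*

*Proof.* Take $K_t=U_t\cap O_t$.

*The clock.* In step $t$, first raise the clock by $w(O_{t-1}\setminus O_t)$. Then keep raising it while $q_t(y)>c$, where $q_t$ is defined with $\gamma=c$. By Lemma 3, $\theta_T\le2\,\mathrm{OPT}$.

Every previously requested item $v\notin O_t$ is $1$-due. Indeed, for any requested descendant $x$, the segment $[x,v]$ is contained in $O_{\ell_t(x)}$ and disjoint from $O_t$. Hence $\theta_t-\theta_{\ell_t(x)}\ge w[x,v]$.

It therefore suffices to cover $Z_t=U_t\cap M_t(\theta_t)$, the set of items of $U_t\setminus O_t$ that are not $c$-due. These sets have three properties.

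- **(Z1)** $Z_t$ has at most $c$ lowest items. They are pairwise incomparable, so they lie above distinct lowest items of $M_t(\theta_t)$.
- **(Z2)** If $Z_t$ contains both ends of a segment, it contains the whole segment. This holds because $U_t$, $O_t$ and the set of requested items that are not $c$-due are all ancestor-closed.
- **(Z3)** If $v\in Z_t\setminus Z_{t-1}$, then $O$ evicts $v$ in step $t$. Indeed $v\notin P_t$, so at time $t-1$ it was already in $U$ and not $c$-due, which forces $v\in O_{t-1}$.

By (Z3), no descendant of an item of $Z_{t-1}$ enters $Z$ in step $t$.

*Colors.* Color the items entering $Z$ in step $t$ from the bottom up. An entering item with no child in $Z_t$ receives a new color. Any other entering item inherits the color of the child in $Z_t$ whose present stay in $Z$ ends last. An item keeps its color throughout its stay.

No child enters later during the stay of its parent. So at all times, an item of $Z_t$ that has a child in $Z_t$ has one of its own color. Moreover, all items of one color are ancestors of the first item given that color. With (Z2), it follows that each nonempty color class of $Z_t$ is a segment whose bottom is lowest in $Z_t$. By (Z1) there are at most $c$ classes.

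*Segments.* Each nonempty class holds one segment. When a class $Q_0=[x,v]$ makes a *purchase*, it takes $[x,v']$, where $v'$ is the highest ancestor of $v$ with $w[x,v']\le2w(Q_0)$. A class makes its first purchase when its color is created. It keeps its segment as long as

1. the current class $Q$ is contained in $[x,v']$, and
2. some $u\in Q_0$ has stayed in $Z$ ever since the purchase.

If either condition fails and $Q\ne\emptyset$, it purchases again. Let $S_t$ be the set of held segments. Then $|S_t|\le c$ and $S_t$ covers $Z_t$.

Held segments are available. The item $u$ of condition 2 lies in $U_t$ and was last requested before the purchase. Its descendant $x$ lay in $U$ at the purchase and has not been requested after time $\ell_t(u)$. As $U$ is lazy, $x\in U_{\ell_t(u)}$, and so $[x,v']\subseteq U_{\ell_t(u)}$.

*Cost of purchases.* Consider a purchase by a class $Q$. Let $E$ be the total cost of the entries into $Z$ with this color since its previous purchase, or of all such entries if there was none. If this is the first purchase, or condition 2 has failed, then $w(Q)\le E$.

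Otherwise condition 2 holds and condition 1 has failed. No item has entered below $u$, so $Q$ extends above $v'$ and contains its parent $p$. The items of $[x,p]\setminus Q_0$ have all entered since the previous purchase. By the choice of $v'$, they cost more than $w(Q_0)$. Hence $w(Q)\le w(Q_0)+E\le2E$.

In every case the new segment costs at most $4E$. By (Z3), all purchases together cost at most $4\,\mathrm{OPT}$. ∎

### 3.4 Following the perturbed best plan

Each segment $\sigma$ receives, once and for all, an independent discount $\xi_\sigma\sim\mathrm{Noise}(w(\sigma)/2)$. Write $\xi(S)=\sum_{\sigma\in S}\xi_\sigma$, and define $\Phi_0=0$ and
$$\Phi_t=\min\{F_t-\xi(S_t):\text{plans for the first }t\text{ requests}\}.$$
Only the segments that a plan holds *at time $t$* are discounted.

Plans exist by Lemma 5. The minimum is attained, because there are finitely many choices of the sets $S_j,K_j$, and for each choice the admissible clocks with bounded $\theta_t$ form a compact set. Call a minimizer the *leader* at time $t$, and denote its final sets by $S_t^*$ and $K_t^*$, with $S_0^*=\emptyset$.

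**Lemma 6.** *For all discounts $\xi_\sigma\in[0,w(\sigma)/2]$, the sequence $\Phi$ is a clock and $\xi(S^*_T)\le\Phi_T\le6\,\mathrm{OPT}$. The clock $\theta$ of the leader at time $t$ satisfies $\theta_t-\theta_j\le\Phi_t-\Phi_j$ for all $j\le t$.*

*Proof.* The length-$j$ prefix of the leader is a plan, so
$$\Phi_t-\Phi_j\ge F_t-F_j-\xi(S_t\setminus S_j)\ge\theta_t-\theta_j\ge0.$$
The second inequality holds because $F_t-F_j$ includes the full cost of every segment in $S_t\setminus S_j$. For the final leader, $\xi(S^*_T)\le F_T/2$, which gives $\xi(S^*_T)\le\Phi_T$. Lemma 5 gives $\Phi_T\le6\,\mathrm{OPT}$. ∎

**Lemma 7.** $\displaystyle\mathbb E\sum_t\sum_{\sigma\in S^*_t\setminus S^*_{t-1}}w(\sigma)\le2\Lambda(2c+3)\,\mathbb E\Phi_T.$

*Proof.* Fix a segment $\sigma$, put $a=w(\sigma)/2$, and condition on all other discounts. As a function of $x=\xi_\sigma$ we have $\Phi_t(x)=\min\{\alpha_t-x,\ \beta_t\}$. Here $\alpha_t$ comes from the plans with $\sigma\in S_t$ and $\beta_t$ from the others, and one of the two may be infinite.

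Let $g_t$ be the point of $[0,a]$ closest to $\alpha_t-\beta_t$, so that $g_0=a$. Then
$$\Phi_t(x)=\Phi_t(0)-(x-g_t)^+\qquad(0\le x\le a),$$
and almost surely $\sigma\in S_t^*$ exactly when $\xi_\sigma>g_t$.

Let $\Delta_t(x)=\Phi_t(x)-\Phi_{t-1}(x)$, which is nonnegative on $[0,a]$ by Lemma 6. Let $I_t$ be the interval between $g_{t-1}$ and $g_t$.

If $g_t>g_{t-1}$, call $t$ an *up-step*. Then $\Delta_t(x)=\Delta_t(0)+|I_t\cap[0,x]|\ge|I_t\cap[0,x]|$. The last quantity vanishes unless $x>g_{t-1}$, so
$$\int_{I_t}G\le\mathbb E\big[\Delta_t\,\mathbf 1\{\sigma\in S^*_{t-1}\}\big].\tag{4}$$

If $g_t<g_{t-1}$, call $t$ a *down-step*. Then $\Delta_t(x)=\Delta_t(a)+|I_t\cap[x,a]|\ge|I_t\cap[x,a]|$. Also $g_t<a$, so $\alpha_t$ is finite and $\sigma$ is available. Hence
$$\int_{I_t}(1-G)\le\mathbb E[\Delta_t]\cdot\mathbf 1\{\sigma\text{ is available at time }t\}.\tag{5}$$

Since $g_0=a$, telescoping gives
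$$\sum_{\rm down}\int_{I_t}G=\sum_{\rm up}\int_{I_t}G+\int_{g_T}^aG,\qquad\text{where}\quad\int_{g_T}^aG\le\mathbb E\big[\xi_\sigma\mathbf 1\{\sigma\in S_T^*\}\big].\tag{6}$$

The segment enters $S^*$ exactly at the down-steps with $\xi_\sigma\in I_t$. By (2), $f\le\frac\Lambda a\big(2G+\frac{1-G}{n}\big)$. Therefore
$$w(\sigma)\,\mathbb E[\text{number of entries of }\sigma]\le2\Lambda\sum_{\rm down}\int_{I_t}\Big(2G+\frac{1-G}n\Big).$$

Apply (4)–(6), remove the conditioning, and sum over $\sigma$. At each time at most $c$ segments are held and at most $n$ are available. The total is thus at most
$$2\Lambda\big(2c\,\mathbb E\Phi_T+2\,\mathbb E\xi(S^*_T)+\mathbb E\Phi_T\big),$$
and Lemma 6 completes the proof. ∎

### 3.5 Algorithm description and guarantee

> **Algorithm 1: PACE.** On request $P_t$:
> 1. Update the simulated cache $U_t$ of size $k+s$ (Lemma 2).
> 2. Draw discounts for the segments available for the first time.
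> 3. Compute $\Phi_t$ and the leader's set $K_t^*$.
> 4. Compute $H_t$ by Lemma 4, with clock $\Phi$ and $\gamma=c$.
> 5. If $|H_t|=s$, set $C_t=U_t\setminus H_t$. Otherwise set $C_t=K_t^*$.
> 6. Evict all items outside $C_t$ and load the missing items of $P_t$.

**Theorem 1.** *With $c=\lceil(k/\Lambda)^{1/3}\rceil$ and $s=\min\{k,c^2\}$, PACE is $O(k^{1/3}\log^{2/3}k)$-competitive against $\mathrm{OPT}$.*

*Proof.* Both choices in Line 5 are ancestor-closed subsets of $U_t$ that contain $P_t$ and have size at most $k$. Line 6 forms the lazy version of $C$.

Every item of $U_t\setminus C_t$ either lies in $H_t$, or is $1$-due under $\Phi$ and lies on a segment of $S_t^*$. This is immediate if $|H_t|=s$. Otherwise, Lemma 6 and Domination show that items due under the leader's clock are due under $\Phi$, and Lemma 4 places the $c$-due ones in $H_t$. By Lemma 1, it remains to bound three quantities.

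*The schedule $U$.* By Lemma 2 with offline size $k$, it costs at most $(2+k/s)\,\mathrm{OPT}$.

*Copies in $H$.* The clock $\Phi$ is independent of the randomness in Lemma 4. So these copies have expected cost at most $6\Lambda(s+1)\,\mathrm{OPT}/c$.

*Due copies on held segments.* Let $[t_1,t_2]$ be a maximal time interval during which $\sigma\in S_t^*$. Consider the copies on $\sigma$ that are current and $1$-due at some time in this interval. Those current at time $t_1$ cost at most $w(\sigma)$ in total. Each of the others has its window, for $\gamma=1$, inside $[\Phi_{t_1},\Phi_{t_2}]$, and the length of that window equals its cost.

These windows are disjoint. Take two distinct such copies $e=(u,i)$ and $e'=(v,j)$, with $u$ a descendant of $v$.

- If $i>j$, request $i$ contains $v$, so $e'$ was due before time $i$. Then $D_{e'}\le\Phi_i$, and the window of $e$ starts no earlier than $\Phi_i$.
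- If $i\le j$ and $e$ is no longer current at time $j$, then likewise $D_e\le\Phi_j$.
- If $i\le j$ and $e$ is current at time $j$, then $u\ne v$. By (1), the window of $e'$ starts no earlier than $D_e$.

The interval therefore contributes at most $w(\sigma)+\Phi_{t_2}-\Phi_{t_1}$. Sum over all segments and intervals, and use $|S_t^*|\le c$ together with Lemmas 6 and 7. The expected total is at most $6\,(2\Lambda(2c+3)+c)\,\mathrm{OPT}$.

The ratio is thus $O(k/s+\Lambda s/c+\Lambda c)=O(k^{1/3}\Lambda^{2/3})$. ∎

### 3.6 Short requests

**Theorem 2.** *There is a randomized online algorithm that is $O(L\log^2k)$-competitive against $\mathrm{OPT}$.*

*Proof.* Let $U$ be any online lazy schedule of size $k+s$ with $1\le s\le k$, and put $s'=\lfloor s/2\rfloor$. We convert $U$ into an online lazy schedule of size $k+s'$ at an expected extra cost of at most $2L\Lambda\,\mathrm{OPT}$. Condition on the randomness of $U$ and take $\gamma=1$.

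In step $t$, raise the clock until at most $k+s'$ items of $U_t$ are not due. This is possible since $|P_t|\le k$. While the clock rises, $|M_t(y)|\ge s'+1\ge(s+1)/2$. Each lowest item of $M_t(y)$ has at most $L$ ancestors, so $q_t(y)\ge(s+1)/(2L)$. Lemma 3 gives $\tau_T\le2L\,\mathrm{OPT}/(s+1)$.

By Lemma 4, the sets $U_t\setminus H_t$ form a schedule of size $k+s'$. By Lemmas 1 and 4, its lazy version has expected extra cost at most $\Lambda(s+1)\tau_T\le2L\Lambda\,\mathrm{OPT}$.

Start from Lemma 2 with $k'=2k$, which costs at most $3\,\mathrm{OPT}$, and apply the conversion $\lfloor\log_2k\rfloor+1$ times. ∎

## 4 Limits of Next-Request Predictions

**Theorem 3.** *Let $\mu=\min\{L,\,k^{1/3},\,k/(k-h+1)\}$. Every randomized online algorithm of size $k$ has ratio $\Omega(\mu)$ against $\mathrm{OPT}_h$, even with exact predictions. This holds on disjoint paths whose costs take two values and are nondecreasing in depth.*

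The instance places an expensive tip below each of many cheap stems, so that freeing a stem requires evicting its tip. The adversary repeatedly forces the algorithm to evict most of one candidate set of tips, and then discards half of the candidates.

### 4.1 Parameters and candidate sets

A stream of fresh items gives ratio at least $1$, so assume $\mu\ge2^{14}$. Set
$$\rho=2\lfloor\mu/2^{14}\rfloor,\qquad c=2\lfloor h/(1024\rho^2)\rfloor,\qquad m=256\rho c.$$
Then $\mu/2^{14}\le\rho\le\mu/2^{13}$ and $h\ge k/2\ge1024\rho^3$. Consequently $c\ge2\rho$ and $c\ge h/(1024\rho^2)$. It follows that
$$\rho+1\le L,\qquad m(\rho+1)\le512\rho^2c\le h,\qquad \frac{3\rho c}8\ge\frac{3h}{\mu}\ge k-h.\tag{7}$$

Given $c$-element sets $B_z\subseteq[m]$ for $z\in\{0,1\}^\rho$, say that $A\subseteq[m]$ *captures* $z$ if $|A\cap B_z|>c/2$.

**Lemma 8.** *The sets $B_z$ can be chosen so that every $A$ with $|A|<\rho c/8$ captures fewer than $\rho/2$ indices.*

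*Proof.* Split $[m]$ into $c$ blocks of size $256\rho$. Let each $B_z$ take one uniformly random element from each block, all independently.

Fix $r=\rho/2$ indices and reveal their $rc$ elements one by one. Each repeats an earlier element with conditional probability at most $2^{-8}$. The probability of at least $rc/4$ repeats is therefore at most $2^{rc}2^{-2rc}=2^{-rc}$. There are at most $2^{r\rho}<2^{rc}$ choices of indices. So for some outcome, every $r$ of the sets have a union of size greater than $3rc/4$.

If $A$ captures $r$ indices, fewer than $rc/2$ elements of their union lie outside $A$. Hence $|A|>rc/4=\rho c/8$. ∎

### 4.2 The request sequence

The forest has $m$ disjoint paths. Each consists of a *stem* of $\rho$ items of cost $1$, followed by a *tip* of cost $W$. We add isolated *fillers* of cost $1$ until there are $N=h+\rho c/2$ items in all. By (7) there is at least one filler. Set
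$$W=N\big(2+\rho(2^m+m)\big).$$

For $Y\subseteq[m]$, *test $Y$* consists of $\rho cW$ identical passes. A pass first requests every filler. Then, for $i=1,\dots,m$, it requests stem $i$ without its tip if $i\notin Y$, and a fixed filler otherwise. All tests have the same length.

The input is a sequence of independent phases. A phase draws $z\in\{0,1\}^\rho$ uniformly and begins with an *opening*, which requests the $m$ full paths in order. Rounds $j=0,\dots,\rho-1$ follow. An index is *alive* in round $j$ if it agrees with $z$ on the first $j$ bits. Each round has two parts.

1. Go through all $Y\subseteq[m]$ in a fixed order. Run test $Y$ if $|Y\cap B_{z'}|\ge c/2$ for every alive $z'$, and run test $[m]$ otherwise.
2. Run test $[m]\setminus\{i\}$ for $i=1,\dots,m$.

### 4.3 Proof of Theorem 3

**Offline cost.** The offline cache holds everything except the following items. In the first half of the opening it omits the last $c$ paths, and in the second half the first $c$ paths. During test $Y$ it omits the tips in $B_z$ and the stems of $c/2$ members of $Y\cap B_z$. Every test that is run has that many members, because $z$ is always alive.

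These caches are ancestor-closed and have size at most $N-\rho c/2=h$. The set of omitted tips changes at most three times per phase, at total cost at most $3cW$. The cache changes at most $W/N$ times per phase, so cheap items cost at most $W$. Apart from the initial fill, each phase costs at most $4cW$.

**What the predictions reveal.** All phases have the same length, so the next request to a tip comes at a time independent of $z$. Every stem and filler is requested in part 2 of every round. Thus a prediction for a cheap item issued before part 2 of round $j$ points no further than the end of round $j$. Everything the algorithm has seen by the end of part 1 of round $j$, predictions included, is therefore determined by earlier phases and the first $j$ bits of $z$.

**Online cost.** Fix a deterministic algorithm and condition on the earlier phases. Call the phase *cheap* if the algorithm's evictions in it cost less than $\rho cW/8$. Let $A_j$ be the set of paths whose tips it has evicted in this phase by the end of part 1 of round $j$. These sets increase with $j$, and in a cheap phase $|A_j|<\rho c/8$.

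We claim that in a cheap phase each $A_j$ captures an index alive in round $j$. Suppose not. Then $Y=[m]\setminus A_j$ was tested in part 1 of round $j$. During that test the full paths in $Y$ remained cached, and each pass requested all other items except the tips in $A_j$. By (7), the number of items involved is
$$N-|A_j|>h+3\rho c/8\ge k.$$
So every pass contained an eviction. The test then cost at least $\rho cW$, a contradiction.

Let $\hat z^j$ be the lexicographically first alive index captured by $A_j$, or the first alive index if none is captured. It depends only on the first $j$ bits of $z$. The events $\hat z^j_{j+1}\ne z_{j+1}$, for $0\le j<\rho$, are therefore independent, each with probability $1/2$. With probability at least $1/2$, at least $\rho/2$ of them occur.

When such an event occurs, $\hat z^j$ is not alive in any later round. Hence the corresponding indices are distinct. In a cheap phase, $A_{\rho-1}$ would capture all of them, contradicting Lemma 8.

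A phase is thus cheap with probability at most $1/2$, and its expected eviction cost is at least $\rho cW/16$. Averaging extends this bound to randomized algorithms. Total loading cost is at least total eviction cost, so letting the number of phases grow gives a ratio of at least $\rho/64=\Omega(\mu)$. ∎

Lemma 2 with $k'=k$ and Theorems 1 and 2 use no predictions, and $\mathrm{OPT}\le\mathrm{OPT}_h$. Together with Theorem 3 they give the following.

**Corollary 1.** *For prefix caching with arbitrary costs, the optimal consistency and the optimal robustness against $\mathrm{OPT}_h$ are both $\Omega(\mu)$ and $O(\mu\log^2k)$. When $\mu=k/(k-h+1)$, the deterministic algorithm of Lemma 2 is optimal up to a constant factor, even among randomized algorithms with exact predictions.*

## 5 Related Work

**Caching with predictions.** Lykouris and Vassilvitskii [3] introduced the next-request model, and optimal robustness for unit costs is studied in [19]. Jiang, Panigrahi and Sun [8] and Bansal et al. [7] showed that these predictions lose value on a flat cache as the number of distinct costs grows. In that setting the randomized ratio never exceeds $O(\log k)$.

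**Prefix and dependency constraints.** Dallot et al. [9] and Wu, Silwal and Zhang [10] give logarithmic ratios for unit costs. Zhang [11] treats costs linear in depth, bounding the offline penalty of prefix-closure and the ratios of particular policies. Pan et al. [13] analyze a deterministic Landlord policy for hybrid models. Doron-Arad and Naor [14] give a tight deterministic algorithm for paging under general monotone feasibility constraints.

**Sources of the techniques.** The game of shrinking candidate sets in Section 4 is closest to the $\tilde\Omega(\sqrt m)$ lower bound of Doron-Arad and Naor for online set cover with $m$ sets [15]. Bansal, Naor and Talmon [16] earlier encoded set cover in a caching problem through repeated cheap requests. Our instance must in addition absorb the space freed by evicted tips, which leads to the exponent $1/3$, and hide the game from exact predictions.

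In the upper bound, the exponential profile (2) is familiar from primal-dual weighted paging [5]. Lemma 7 adapts the stability argument of Kalai and Vempala's perturbed leader [18] to an offline value in the style of a work function [20].

## 6 Conclusion

Leaf-only eviction with arbitrary costs has randomized competitive ratio $\tilde\Theta(k^{1/3})$. Randomization gives a polynomial improvement over $k$, but the logarithmic guarantee of flat caching is unattainable. Exact next-request times improve the worst case by at most $O(\log^{2/3}k)$. In particular, no algorithm using them can extend the $1$-consistency of [1] to arbitrary costs, even approximately.

Three questions remain: whether the factor $\log^{2/3}k$ can be removed, whether a polynomial-time algorithm can match PACE, and what the ratio is when costs are polynomially bounded.

## Appendix A. A Consequence for Writeback-Aware Caching

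In writeback-aware caching, the cache is flat and each request reads or writes one page. A page is *dirty* if it has been written since it was last loaded. Suppose that evicting a dirty page costs $W$ and evicting a clean page costs $1$.

**Proposition 1.** *For a suitable $W=2^{O(k)}$, every randomized online algorithm for writeback-aware caching has ratio $\Omega(\sqrt k)$.*

*Proof.* For large $k$, take the largest even $\rho$ with $512\rho^2\le k$, and put $c=2\rho$ and $m=256\rho c$. Lemma 8 holds for these values. Use $N=k+1$ pages, of which $m$ are *main* pages and the rest are fillers. Define $W$ and the input as in Section 4.2, where the opening writes the main pages, a request to stem $i$ reads main page $i$, and fillers are only read.

The offline cache omits page $m$ in the first half of the opening, page $1$ in the second half, and a page of $Y\cap B_z$ during test $Y$. Per phase it makes at most $c+2$ dirty evictions and at most $W$ clean ones, for a cost of at most $4cW$.

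Let $A_j$ be the set of main pages that the online algorithm has evicted since their write in this phase, up to the end of part 1 of round $j$. Each costs $W$. If $Y=[m]\setminus A_j$ is tested in that part, the pages of $Y$ stay cached while each pass reads all other pages. So each pass forces an eviction. The rest of the online argument in Section 4.3 applies unchanged and gives ratio at least $\rho/64$. ∎

An $O(\log^2k)$ randomized ratio for this problem is stated in [16] for arbitrary page weights. Proposition 1 shows that such a bound cannot hold independently of the weights. It does not rule out that bound for polynomially bounded weights.
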